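# A series test for the almost sure approximation of the Robbins–Monro process by sums of independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the real Robbins–Monro process with gains $c/n$, where the regression function has slope $\alpha>1/(2c)$ at the root and the noise there is nondegenerate. We assume Blum's conditions, Kersting's condition on quantile functions, and a square Dini condition on the regression function. A series test then decides which regularly varying bounds can be guaranteed, over all such processes with a given number of moments, for the almost sure error of approximation by weighted sums of i.i.d. variables. For additive noise of finite variance the error is $O(1/n)$. If the regression function is locally Lipschitz and departs monotonically from its tangent, the Dini condition is necessary for any error $O(n^{-1/2-\varepsilon})$.

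## 1. Introduction

Let $(H_x)_{x\in\mathbb R}$ be a Markov kernel on the real line with means $M(x)$, and let $M(\theta)=0$. The procedure of Robbins and Monro (1951) estimates $\theta$ by
$$X_{n+1}=X_n-cn^{-1}Y_n .$$
Here $c>0$, $EX_1^2<\infty$, and $Y_n$ has conditional law $H_{X_n}$ given $X_1,\dots,X_n$. By a theorem of Blum (1954), $X_n\to\theta$ a.s. under the following conditions, which remain in force throughout.

CONDITION 1. $|M(x)|\le C(1+|x|)$ for some constant $C$.

CONDITION 2. $(x-\theta)M(x)>0$ whenever $x\ne\theta$.

CONDITION 3. $|M|$ is bounded away from zero on compact sets not containing $\theta$.

CONDITION 4. The variances of the laws $H_x$ are bounded.

Suppose that $\alpha=M'(\theta)>0$, and put $A=c\alpha$. A *coupling* is a realization, on one probability space, of the process $(X_n)$ and of an i.i.d. sequence $(V_n)$ with law $H_\theta$. Its remainder is
$$R_n=n(X_{n+1}-\theta)+c\sum_{k=1}^n(k/n)^{A-1}V_k .$$

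For $A>\frac12$, Kersting (1977) constructed a coupling such that
$$R_n=O(n^{1/2-\varepsilon})\quad\text{a.s.}\tag{1.1}$$
for some $\varepsilon>0$. He assumed weak continuity of $x\mapsto H_x$, the expansion $M(x)=\alpha(x-\theta)+O(|x-\theta|^{1+\beta})$, and Condition 7 below, which involves an exponent $\gamma$. His proof yields every
$$\varepsilon<\min\{\beta/2,\ \gamma/4,\ A-\tfrac12\}.\tag{1.2}$$

Representations of this kind were obtained by Ruppert (1982) for vector processes with dependent noise and by Schwabe (1986) for an adaptive procedure. Zhang (2016) proved a Gaussian analogue of (1.1), with an unspecified exponent, under slightly more than second moments. For noise with smooth densities, Konakov and Mammen (2023) coupled a truncated process with a diffusion on a grid of times. Li, Liang and Zhang (2026) gave upper and lower bounds in a related problem, the Prokhorov distance between partial sums of iterates with slower gains and Brownian motion.

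To our knowledge, the best order of $R_n$ has not been determined. We find it, in the worst case over each class of kernels defined below, when $A>\frac12$ and $H_\theta$ is nondegenerate. The first and third restrictions in (1.2) disappear. The second is sharp if only variances are available, but for bounded noise it improves to $\min\{\gamma/2,1/2\}$.

## 2. Results

Write $F_x^{-1}$ for the quantile function of $H_x$. We use four more conditions.

CONDITION 5. $H_\theta$ is not a point mass.

CONDITION 6. For some $\alpha>0$, the functions $r(x)=M(x)-\alpha(x-\theta)$ and $\rho(t)=\sup_{|x-\theta|\le t}|r(x)|$ satisfy
$$\int_0^1\rho(t)^2\,t^{-3}\,dt<\infty .$$

CONDITION 7. For some $\gamma\in(0,2]$,
$$\int_0^1\big(F_x^{-1}(z)-F_\theta^{-1}(z)\big)^2dz=O(|x-\theta|^\gamma)\quad\text{as }x\to\theta .$$

CONDITION 8. For some $p\in[2,\infty]$, the $L^p(0,1)$-norms of $F_x^{-1}$ are bounded for $x$ in a neighbourhood of $\theta$.

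Condition 6 implies $M'(\theta)=\alpha$, and it follows from Kersting's expansion with any $\beta>0$. Condition 8 always holds with $p=2$. Thus Condition 5 is our only addition to his hypotheses. If it fails, all $V_k$ vanish and there is no coupling to choose.

Call $(b_n)$ a *rate* if it is nondecreasing, $b_1\ge1$, and it is regularly varying with an index $s\in[0,\frac12)$. Put
$$q_n=\min\{n^{-\gamma/2}b_n^{-2},\ b_n^{-p}\}\quad(p<\infty),\qquad q_n=0\quad(p=\infty).$$
The test is
$$\sum_{n=1}^\infty\big(n^{-\gamma}b_n^{-2}+q_n\big)<\infty .\tag{2.1}$$

**THEOREM 1.** *Assume Conditions 1–8 and $A>\frac12$.*

(i) *For every rate satisfying (2.1) there is a coupling with $R_n=O(b_n)$ a.s.*

(ii) *If each $H_x$ is a translate of $H_\theta$, there is a coupling with $R_n=O(1)$ a.s.*

**THEOREM 2.** *Let $\gamma\in(0,2]$, $p\in[2,\infty]$ and $c\alpha>\frac12$, and let $(b_n)$ be a rate violating (2.1). Then there is a weakly continuous kernel with $M(x)=\alpha(x-\theta)$, satisfying Conditions 1–8, such that in every coupling*
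$$\limsup_{n\to\infty}|R_n|/b_n=\infty\quad\text{a.s.}$$

The bound in Theorem 1(ii) cannot in general be replaced by $o(1)$; see the remark at the end of Section 4. Define
$$\varepsilon^*(\gamma,p)=\min\Big\{\frac\gamma2,\ \max\Big(\frac\gamma4,\ \frac12-\frac1p\Big)\Big\}.$$
Taking $b_n=n^{1/2-\varepsilon}$, and using that remark when $\varepsilon>\frac12$, we obtain the optimal exponent.

**COROLLARY 1.** *Under Conditions 1–8 and $A>\frac12$, (1.1) can be achieved for every $\varepsilon<\varepsilon^*(\gamma,p)$. For every $\varepsilon>\varepsilon^*(\gamma,p)$ there is a kernel satisfying these conditions for which it cannot.*

The test also settles logarithmic factors. For $p=2$, the bound $R_n=O(n^{1/2-\gamma/4}(\log n)^\kappa)$ can be guaranteed exactly when $\kappa>\frac12$.

The next theorem concerns the necessity of Condition 6.

**THEOREM 3.** *Assume Conditions 1–5 and 7. Let $M$ be Lipschitz near $\theta$, with $M'(\theta)=\alpha$ and $A>\frac12$. Then the following are equivalent.*

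(a) *Some coupling satisfies (1.1) with some $\varepsilon>0$.*

(b) *$\sum r(X_n)^2<\infty$ a.s.*

*Statement (b) may replace Condition 6 in Theorem 1. If $|r|$ is monotone on each side of $\theta$ near $\theta$, then (a) and (b) are equivalent to Condition 6.*

EXAMPLE 1. Let the noise be additive, with finite positive variance, and let $\theta=0$ and $A>\frac12$. Suppose that $M(x)=\alpha x+x|\log|x||^{-\kappa}$ near $0$. For $\kappa>\frac12$ some coupling has a bounded remainder. For $0<\kappa\le\frac12$ no coupling satisfies (1.1) with any $\varepsilon>0$.

EXAMPLE 2. To estimate the $u$-quantile of a distribution, $0<u<1$, one takes $Y_n=1\{\eta_n\le X_n\}-u$, where the $\eta_n$ are independent observations. The integral in Condition 7 equals $|M(x)|$. Under Condition 6 we may therefore take $\gamma=1$ and $p=\infty$. For $A>\frac12$, Theorem 1 gives
$$R_n=O((\log n)^\kappa)\quad\text{a.s.}$$
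for any $\kappa>\frac12$, whereas (1.2) gives only powers of $n$ above $n^{1/4}$.

Both examples go below the order $\log n$ of the Gaussian approximation of partial sums due to Komlós, Major and Tusnády (1975). Our couplings use no Gaussian process.

For $A\le\frac12$, Kersting showed that the left side of (2.2) converges a.s. Our method adds a rate under a restriction on $\beta$, which is void when $A=\frac12$. We do not claim that this rate is optimal.

**THEOREM 4.** *Assume Conditions 1–8 and $A\le\frac12$. Let $r(x)=O(|x-\theta|^{1+\beta})$ with $A(1+\beta)>\frac12$. For every $\varepsilon\in(0,\varepsilon^*(2A\gamma,p))$ there are a coupling and a random variable $\zeta$ with*
$$n^A(X_{n+1}-\theta)+c\sum_{k=1}^nk^{A-1}V_k=\zeta+O(n^{A-1/2-\varepsilon})\quad\text{a.s.}\tag{2.2}$$
*If $A=\frac12$, one can take $\zeta=0$.*

The constants in these almost sure bounds are random. In contrast to Kersting's construction, our $V_k$ may depend on the whole path of $X$. Neither his statement nor its use in transferring limit theorems requires otherwise.

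The proof starts from Kersting's quantile construction. We convert its error, up to $O(b_n)$, into a predictable square-summable drift. We then absorb that drift into the i.i.d. sequence at a bounded cost. Inserting a drift and afterwards repairing the law is the "control-and-reimburse" strategy of Kulik and Scheutzow (2020), who use Girsanov's theorem. Lemma 3.4 is a substitute for that theorem which applies to any nondegenerate step law, including lattice laws.

## 3. Proofs of Theorems 1 and 4

Let $\theta=0$ and $w_k=k^{A-1}$. The letter $C$ denotes nonrandom constants. Auxiliary notation within the proof of a lemma is local to that proof. We often use the fact that a locally square-integrable martingale converges where its predictable quadratic variation is finite, and is of smaller order than that variation elsewhere (Hall and Heyde, 1980, Chapter 2). The proof has five steps.

**STEP 1.** Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of $X_1$, and let $\mathcal F_n=\sigma(X_1,U_1,\dots,U_n)$. Since $F_x^{-1}(z)$ is jointly measurable, we may realize the process by $Y_n=F_{X_n}^{-1}(U_n)$. Put
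$$\xi_n=F_0^{-1}(U_n),\qquad e_n=Y_n-M(X_n),\qquad D_n=e_n-\xi_n .$$
The $\xi_n$ are i.i.d. with law $H_0$, and $e_n$, $D_n$ are martingale differences. Fix $\delta>0$ so that the bounds in Conditions 7 and 8 hold on $[-\delta,\delta]$. Then $E(D_n^2\mid\mathcal F_{n-1})\le C|X_n|^\gamma$ when $|X_n|\le\delta$.

Since $k^A-Ak^{A-1}-(k-1)^A=O(k^{A-2})$, the recursion gives
$$k^AX_{k+1}-(k-1)^AX_k=-cw_k(e_k+f_k),\qquad f_k=r(X_k)+c_kX_k/k,\tag{3.1}$$
with a bounded nonrandom sequence $(c_k)$. Hence, in any coupling,
$$R_n=-cw_n^{-1}\sum_{k\le n}w_k(e_k+f_k-V_k).\tag{3.2}$$

Parts (i) and (iii) of the next lemma are known; see Zhang (2016). We include their short proofs.

**LEMMA 3.1.** *Assume Conditions 1–5 and 7, and $M'(0)=\alpha>0$.*

(i) *$X_n=o(n^{-a})$ a.s. for every $a<\min(A,\frac12)$.*

*If $A>\frac12$, the following also hold.*

(ii) *There is a predictable sequence $(Z_n)$, bounded in $L^q$ for every $q<\infty$, such that a.s. $|X_n|\le n^{-1/2}Z_n$ for all large $n$.*

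(iii) *$n^{1/2}X_n$ has a nondegenerate centred normal limit law.*

(iv) *Condition 6 implies $\sum r(X_n)^2<\infty$ a.s.*

PROOF. Put $S_n=\sum_{k\le n}e_k$ and $T_n=X_{n+1}+cS_n/n$. Let $A_n=cM(X_n)/X_n$, with $A_n=A$ if $X_n=0$. Then $A_n\to A$ a.s., and
$$T_n=\Big(1-\frac{A_n}n\Big)T_{n-1}+\frac{c(A_n-1)}{n(n-1)}S_{n-1}.$$
If $0<a<A$, then eventually $0\le1-A_n/n\le(1-1/n)^a$. Multiplying by $n^a$ and iterating, we get
$$|X_{n+1}|\le \frac{c|S_n|}n+Cn^{-a}\sum_{k<n}k^{a-2}|S_k|+O(n^{-a})\quad\text{a.s.}\tag{3.3}$$
Condition 4 gives $S_n=o(n^{1/2}\log n)$ a.s., and (i) follows.

By (i), $\sum k^{-1}E(D_k^2\mid\mathcal F_{k-1})<\infty$, so $\sum k^{-1/2}D_k$ converges a.s. Let $\tilde S_n$ be the sum of the centred variables $\xi_k1\{\xi_k^2\le k\}$, $k\le n$. Almost surely only finitely many $\xi_k$ are truncated, and the centring constants are $o(k^{-1/2})$. With Kronecker's lemma this gives $S_n=\tilde S_n+o(n^{1/2})$ a.s. Rosenthal's inequality gives $\|\tilde S_n\|_q\le C_qn^{1/2}$. Taking $\frac12<a<A$ in (3.3), we obtain (ii) with
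$$Z_{n+1}=1+(n+1)^{1/2}\Big(\frac{c|\tilde S_n|}n+Cn^{-a}\sum_{k<n}k^{a-2}|\tilde S_k|\Big),\qquad Z_1=1.$$

By (3.1), $n^{1/2}X_{n+1}=-cn^{1/2-A}\sum_{k\le n}w_k(\xi_k+D_k+f_k)$. The contribution of the $D_k$ tends to zero by Kronecker's lemma. That of the $f_k$ tends to zero in probability, because $f_k=o(k^{-1/2}Z_k)$ a.s. and $n^{1/2-A}\sum_{k\le n}k^{A-3/2}Z_k$ is bounded in $L^1$. Lindeberg's theorem now gives (iii).

Finally,
$$E\,\#\{n:n^{-1/2}Z_n>t\}\le\sum_n\min(1,Cn^{-2}t^{-4})\le Ct^{-2}\qquad(0<t\le1).$$
Condition 6 gives $\sum_j4^j\rho(2^{-j})^2<\infty$. Thus $\sum_{j\ge1}\rho(2^{-j})^2\,\#\{n:n^{-1/2}Z_n>2^{-j-1}\}$ has finite mean. It dominates a tail of $\sum r(X_n)^2$, which proves (iv). ∎

**STEP 2.** We follow a martingale by a predictable path whose increments have a small sum of squares, or *energy*. Lifshits and Setterqvist (2015) studied this problem for Brownian motion. To deal with jumps we use soft thresholding on several scales, a device familiar from Donoho and Johnstone (1994).

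**LEMMA 3.2.** *Let $d_k$ be martingale differences vanishing outside $N\le k<2N$, with $|d_k|\le t$ and $\|E(d_k^2\mid\mathcal F_{k-1})\|_{10}\le v$. Let $0<L\le N$ and $0<u\le\frac12$, and let $J$ be the least $j\ge0$ with $Lu^{2^j}\le1$. There is a predictable sequence $(g_k)$ such that*
$$\sup_n\Big|\sum_{k\le n}(d_k-g_k)\Big|\le2\sqrt{Lv}+(20J+1)t,\qquad E\sum_kg_k^2\le\frac{CNv}{uL},$$
*where $C$ is absolute. Both $g_n$ and $\sum_{k\le n}(d_k-g_k)$ vanish outside $N\le n<4N$.*

PROOF. Let $S_n=\sum_{k\le n}d_k$ for all integers $n$, and put
$$u_j=u^{2^j},\qquad m_j=\lceil Lu_j\rceil,\qquad S_n^j=\frac1{m_j}\sum_{i=0}^{m_j-1}S_{n-i}.$$
Then $S^J=S$. For $j<J$ put
$$W^j=S^{j+1}-S^j,\qquad x_j=2^{-j}\sqrt{Lv}+20t,\qquad \phi_j(y)=\operatorname{sgn}(y)(|y|-x_j)_+ .$$
Define
$$\Gamma_n=S_n^0+\sum_{j<J}\phi_j(W_n^j),\qquad g_k=\Gamma_{k-1}-\Gamma_{k-2}.$$
We have $|S_n-\Gamma_n|\le\sum_{j<J}x_j$ and $|S_n-S_{n-1}|\le t$, which gives the first bound. The assertions about vanishing follow from $m_0\le N$.

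Let $B=B_n^j$ be the oscillation of $S$ on $[n-m_j,n]$. Both $|W_n^j|$ and $|W_{n-1}^j|$ are at most $B$. Also $S_n^j-S_{n-1}^j=(S_n-S_{n-m_j})/m_j$. Therefore
$$|\phi_j(W_n^j)-\phi_j(W_{n-1}^j)|\le 2m_{j+1}^{-1}B\,1\{B>x_j\}.\tag{3.4}$$

We use the following consequence of Freedman's (1975) inequality. If a martingale starts at zero and has increments bounded by $t'$, then the probability that it reaches $a$ while its predictable variation is at most $y$ does not exceed $(ey/(at'))^{a/t'}$. For $x\ge20t$ take $a=x/2$, $t'=x/20$ and $y=x\sqrt{m_jv}$. Applying Markov's inequality to the predictable variation as well, we find
$$P(B>x)\le2(40ey/x^2)^{10}+(m_jv/y)^{10}\le C(m_jv/x^2)^5 .$$
Hence $E(B^2;B>x_j)\le C(m_jv)^5x_j^{-8}$.

For $j<J$ we have $m_j\le2Lu_j$ and $m_{j+1}\ge Lu_j^2$. The second moment of (3.4) is therefore at most $C2^{8j}u_jv/L$. The increments of $S^0$ have second moment at most $v/m_0\le v/(uL)$. Since $\sum_j2^{4j}u_j^{1/2}\le C$, Minkowski's inequality gives $Eg_k^2\le Cv/(uL)$. ∎

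**STEP 3.** The series (2.1) enters through the following lemma.

**LEMMA 3.3.** *Let $\bar D_k$ be martingale differences whose conditional variances $v_k$ satisfy $\|v_k\|_{10}\le Ck^{-\gamma/2}$. Suppose that $E(|\bar D_k|^p\mid\mathcal F_{k-1})\le C$, or $|\bar D_k|\le C$ if $p=\infty$. If the rate $(b_n)$ satisfies (2.1), there is a predictable sequence $(g_k)$ with*
$$\sum g_k^2<\infty,\qquad\sum_{k\le n}(\bar D_k-g_k)=O(b_n)\quad\text{a.s.}$$

PROOF. Finitely many terms do not matter, since $b_n\ge1$. If $p=\infty$, multiply $(b_n)$ by a constant so that $|\bar D_k|\le b_1$. Let $N$ run through the large powers of two. For $N\le k<2N$ put
$$z_k=E(\bar D_k1\{|\bar D_k|\le b_N\}\mid\mathcal F_{k-1}),\qquad d_k=\bar D_k1\{|\bar D_k|\le b_N\}-z_k .$$
Since $P(|\bar D_k|>b_N)\le Cq_k$, a.s. $\bar D_k=d_k+z_k$ eventually. Moreover $|z_k|\le v_k/b_N$, so $E\sum z_k^2<\infty$ by (2.1). Thus $z_k$ can be included in $g_k$.

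We apply Lemma 3.2 to the $d_k$ in each block $[N,2N)$, with $v=CN^{-\gamma/2}$. Each index is affected by at most two blocks. It therefore suffices to obtain errors $O(b_N)$ and expected energies summable over $N$. Note that (2.1) forces $2s\ge1-\gamma$.

a) Suppose $2s>1-\gamma$. Choose $\lambda$ and $\eta>0$ with
$$1-\gamma/2+\eta<\lambda<\min(1,\,2s+\gamma/2).$$
Take $L=N^\lambda$, $u=N^{-\eta}$ and $t=2b_N$. Then $J$ is bounded and $Lv=O(b_N^2)$. The expected energy is $O(N^{1-\gamma/2+\eta-\lambda})$, which is summable over powers of two.

b) Suppose $2s=1-\gamma$. Then $\gamma\le1$, and $b_N^{-2}\log N\le\sum_{n\le N}n^{-\gamma}b_n^{-2}\le C$. For martingale differences bounded by $t=O(b_N/\log\log N)$, take
$$u=\tfrac12,\qquad L=b_N^2N^{\gamma/2}=N^{1-\gamma/2+o(1)}.$$
Then $J=O(\log\log N)$ and the error is $O(b_N)$. The expected energy is $O(N^{1-\gamma}b_N^{-2})$, which is summable by (2.1). This settles the case $p=\infty$.

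If $p<\infty$, then $(q_n)$ is regularly varying with index $\min(\gamma/2-1,-ps)$. Its summability forces $ps\ge1$, whence $s(p-2)\ge\gamma$. Split $d_k$ into the conditionally centred contributions of $\{|\bar D_k|\le b_N/\log N\}$ and $\{b_N/\log N<|\bar D_k|\le b_N\}$. The first part has just been treated. The second has conditional variance at most
$$C(b_N/\log N)^{2-p}\le CN^{-3\gamma/4}.$$
The argument of a) applies to it with $3\gamma/2$ in place of $\gamma$. ∎

**STEP 4.** We now remove a square-summable drift.

**LEMMA 3.4.** *Let $H$ be a law on $\mathbb R$ that is not a point mass, and let $w_k=k^{A-1}$ with $A\ge\frac12$. Suppose that $\xi_k$ has law $H$, is $\mathcal F_k$-measurable, and is independent of $\mathcal F_{k-1}$. Let $(h_k)$ be predictable with $\sum h_k^2<\infty$ a.s. On an extension of the probability space there are i.i.d. variables $V_k$ with law $H$ such that*
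$$\sum_{k\le n}w_k(\xi_k+h_k-V_k)=O(w_n)\quad\text{a.s.}$$

PROOF. For real sequences write $y\sim z$ if $\sum_{k\le n}w_k(y_k-z_k)=O(w_n)$. This is a Borel equivalence relation. For laws $\mu,\nu$ on $\mathbb R^{\mathbb N}$, let $\Delta(\mu,\nu)$ be the infimum of $P(y\not\sim z)$ over joint laws with these marginals. Gluing joint laws shows that $\Delta$ satisfies the triangle inequality. It is bounded by the total variation distance.

Let $\mu$ be the law of $(\xi_k+h_k)$, and let $\Pi=H^{\mathbb N}$. In a)–c) we prove $\Delta(\mu,\Pi)=0$. For later use, we assume there only that $(h_k)$ is adapted, a.s. square-summable, and predictable for $k>N_0$, where $N_0$ is nonrandom.

a) *Cycles.* Choose compact intervals $K_+,K_-$ and numbers $0<d\le d'$ such that $\kappa=\min H(K_\pm)>0$ and $d\le y-x\le d'$ for $x\in K_+$, $y\in K_-$. Put
$$a_k=\frac{4|h_k|}{\kappa d}+\frac1{\sqrt k\,\log(k+1)} .$$
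Almost surely $\sum a_k^2<\infty$, $ka_k\to\infty$ and $\sum w_ka_k=\infty$. The last assertion uses $A\ge\frac12$.

Fix $N\ge N_0$ and put $\tau_0=N$. Given $\tau_{i-1}$, let
$$t_{i,n}^\pm=\sum_{\tau_{i-1}<k\le n}a_k1\{\xi_k\in K_\pm\},$$
and let $\tau_i$ be the first $n$ at which both sums are at least $1$. We call $(\tau_{i-1},\tau_i]$ the $i$th cycle.

The two series $\sum a_k(1\{\xi_k\in K_\pm\}-H(K_\pm))$ converge a.s. Since $\sum a_k=\infty$ and $a_k\to0$, all $\tau_i$ are finite, and the sum of the $a_k$ over the $i$th cycle tends to $1/\kappa$. Consequently, a.s.,
$$\frac{\tau_i}{\tau_{i-1}}\to1,\qquad\sum_iw_{\tau_i}=\infty,\qquad\limsup_i\sum_{\tau_{i-1}<k\le\tau_i}|h_k|\le\frac d4 .\tag{3.5}$$

b) *Moves.* We construct $(\xi_k')$ by changing one $\xi_k$ in each cycle. A move of sign $\epsilon\in\{+,-\}$ replaces a value $\xi_n\in K_\epsilon$ by a fresh draw $\xi_n'$ from $H(\cdot\mid K_{-\epsilon})$. Thus $\epsilon(\xi_n'-\xi_n)\in[d,d']$. Write
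$$B_n=\sum_{k\le n}w_k(\xi_k+h_k-\xi_k').$$
In cycle $i$, take $\epsilon=+$ if $B_{\tau_{i-1}}\ge0$ and $\epsilon=-$ otherwise. If $n$ belongs to this cycle and no move has yet been made in it, put
$$\lambda_n=1-\frac{(1-t-a_n)_+^2}{(1-t)^2},\qquad t=t_{i,n-1}^\epsilon .$$
In all other cases put $\lambda_n=0$. When $\xi_n\in K_\epsilon$, make the move with probability $\lambda_n$, using independent randomization.

Condition on $\mathcal F_\infty$ and on the earlier cycles. By telescoping, the probability of no move in cycle $i$ up to time $n$ is $(1-t_{i,n}^\epsilon)_+^2$. So $t<1$ as long as no move has occurred, and every cycle contains exactly one move. Since $\lambda_n\le2a_n/(1-t)$, we also get
$$E(\lambda_n^2\mid\mathcal F_\infty)\le4a_n^2 .\tag{3.6}$$

The move opposes the sign of $B_{\tau_{i-1}}$. By (3.5), for all large $i$,
$$|B_{\tau_i}|\le\max\{|B_{\tau_{i-1}}|-\tfrac12dw_{\tau_i},\ 2d'w_{\tau_i}\}.$$
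As $\sum w_{\tau_i}=\infty$, the inequality $|B_{\tau_i}|\le2d'w_{\tau_i}$ holds infinitely often. As $w_{\tau_{i-1}}/w_{\tau_i}\to1$, it passes from $i-1$ to $i$ when $i$ is large. Within cycle $i$, $B$ changes by $O(w_{\tau_i})$. Hence $B_n=O(w_n)$, that is, $\xi+h\sim\xi'$ a.s.

c) *The law of $\xi'$.* Enlarge $\mathcal F_n$ to $\mathcal G_n$ by the randomizations up to time $n$. Both $\lambda_n$ and the current sign are $\mathcal G_{n-1}$-measurable. Given $\mathcal G_{n-1}$, the variable $\xi_n'$ has the $H$-density
$$1-\lambda_n1_{K_\epsilon}+\lambda_n\frac{H(K_\epsilon)}{H(K_{-\epsilon})}1_{K_{-\epsilon}} .$$
This differs from $1$ by at most $\lambda_n/\kappa$, so its relative entropy is at most $\lambda_n^2/\kappa^2$.

Given $\eta>0$, define $\xi''$ by suppressing all moves from the first $n$ with $\sum_{k\le n}\lambda_k^2>\eta$ onwards. This time is predictable. By the chain rule and convexity, the law of $\xi''$ has relative entropy at most $\eta/\kappa^2$ with respect to $\Pi$. Pinsker's inequality and (3.6) give
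$$\Delta(\mu,\Pi)\le\frac{\sqrt\eta}\kappa+P(\xi''\ne\xi')\le\frac{\sqrt\eta}\kappa+E\min\Big(1,\frac4\eta\sum_{n>N}a_n^2\Big).$$
Letting $N\to\infty$ and then $\eta\to0$, we obtain $\Delta(\mu,\Pi)=0$.

d) *Attainment of the infimum.* We use exhaustion, as in the theory of maximal coupling (Goldstein, 1979).

First, $\Delta(\nu,\Pi)=0$ for every $\nu\ll\Pi$. By approximation in total variation, it suffices to treat densities depending on finitely many coordinates, say the first $N_0$. Take $(z_1,\dots,z_{N_0})$ with the corresponding marginal law, independent of an i.i.d. sequence $\xi$, and include it in the initial $\sigma$-field. Put $h_k=z_k-\xi_k$ for $k\le N_0$ and $h_k=0$ afterwards. Then $\xi+h$ has law $\nu$, and a)–c) apply.

Next let $\mu'$ be a probability law with $\mu'\le C\mu$. Take a joint law of $\mu$ and $\Pi$ with $P(y\not\sim z)\le\eta$, and weight it by $(d\mu'/d\mu)(y)$. The new marginals are $\mu'$ and some $\nu'\ll\Pi$, and now $P(y\not\sim z)\le C\eta$. By the triangle inequality,
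$$\Delta(\mu',\nu)=0\quad\text{for all such }\mu'\text{ and all }\nu\ll\Pi .\tag{3.7}$$

Choose a joint law of $\mu$ and $\Pi$ giving mass at least $\frac12$ to $\{y\sim z\}$, and keep its restriction to that set. If any mass remains, the normalized remaining marginals are covered by (3.7), so the operation can be repeated. The sum of all the retained measures has marginals $\mu$ and $\Pi$ and is carried by $\{y\sim z\}$. Finally, draw $V$ from the conditional law of $z$ given $y=\xi+h$. ∎

**STEP 5.** To prove Theorem 1(i), apply Lemma 3.3 to
$$\bar D_k=D_k1\{|X_k|\le\min(\delta,k^{-1/2}Z_k)\}.$$
Its hypotheses hold by Conditions 7 and 8 and Lemma 3.1(ii). Also $\bar D_k=D_k$ eventually. We obtain a predictable, a.s. square-summable sequence $(g_k)$ with
$$G_n:=\sum_{k\le n}(D_k-g_k)=O(b_n)\quad\text{a.s.}$$
Put $h_1=f_1+g_1$ and $h_k=f_k+g_k-(1-w_{k-1}/w_k)G_{k-1}$ for $k\ge2$. Summation by parts turns (3.2) into
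$$R_n=-cG_n-cw_n^{-1}\sum_{k\le n}w_k(\xi_k+h_k-V_k).\tag{3.8}$$
The sequence $(h_k)$ is predictable. It is a.s. square-summable, by Lemma 3.1(iv) and because $\sum(b_k/k)^2<\infty$ when $s<\frac12$. Lemma 3.4 supplies $(V_k)$ for which the last term in (3.8) is bounded. This proves (i).

For translates, $D_k=0$, and we take $g_k=G_k=0$. This proves (ii). Note that Condition 6 was used only through $M'(0)=\alpha$ and $\sum r(X_n)^2<\infty$.

For Theorem 4, choose $a<A$ with $a(1+\beta)>\frac12$ and $\varepsilon<\varepsilon^*(2a\gamma,p)$. Lemma 3.1(i) gives $\sum f_k^2<\infty$ a.s. Apply Lemma 3.3 to $D_k1\{|X_k|\le\min(\delta,k^{-a})\}$, with $2a\gamma$ in place of $\gamma$ and $b_n=n^{1/2-\varepsilon}$. We again obtain (3.8), with $G_n=O(b_n)$ and $\sum h_k^2<\infty$.

If $A=\frac12$, we finish as before. If $A<\frac12$, we apply Lemma 3.4 with all weights equal to one. The partial sums of $\xi_k+h_k-V_k$ are then bounded. Since $w_k$ decreases to zero, $\sum w_k(\xi_k+h_k-V_k)$ converges, with tails $O(w_n)$. Multiplying (3.8) by $w_n$ gives (2.2). ∎

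## 4. Proofs of Theorems 2 and 3

The variables $e_k$ and $f_k$ are functions of the path of $X$. Thus (3.2) and Lemma 3.1(i), (iii) hold in every coupling. Each martingale below is taken either in the filtration of $X$ or in that of $V$. No joint filtration is needed.

**STEP 1.** We make two observations. First, (3.2) gives
$$-c(e_k+f_k-V_k)=R_k-R_{k-1}+O(|R_{k-1}|/k).$$
Also $\sum|f_k-r(X_k)|<\infty$ a.s. Hence, uniformly over integer intervals $I\subset[n,2n]$,
$$\Big|\sum_{k\in I}(e_k+r(X_k)-V_k)\Big|\le C\max_{n-1\le k\le2n}|R_k|+o(1).\tag{4.1}$$

Second, let $a_k\ge0$ and $n_j\uparrow\infty$ be nonrandom, with $\sum a_k=\infty$. For any events $E_k$, the event
$$\limsup_{j\to\infty}\ \frac{\sum_{k\le n_j}a_k1_{E_k}}{\sum_{k\le n_j}a_k}>0\tag{4.2}$$
has probability at least $\liminf P(E_k)$. This follows from the reverse Fatou inequality, since the ratios lie in $[0,1]$. In particular, by Lemma 3.1(iii), almost surely there is an integer $K$ for which (4.2) holds with
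$$E_k=E_k^K:=\{K^{-1}\le k^{1/2}|X_k|\le K\}.$$

**STEP 2.** We prove Theorem 2. Multiplying $b_n$ by a sufficiently slowly increasing, unbounded, slowly varying sequence preserves the divergence in (2.1). It therefore suffices to assume $b_n\to\infty$ and to find a kernel for which
$$\Omega_0=\{R_n=o(b_n)\}$$
is null in every coupling. In both constructions below, $r=0$ and $H_0$ is the law of a symmetric random sign $\epsilon$.

a) Suppose $\sum q_n=\infty$, so that $p<\infty$. Interpolate $(b_n)$ linearly to a function $b(t)$, and define $q(t)$ by the formula for $q_n$. For $x\ne0$ put $t=\max(1,x^{-2})$, and let $H_x$ be the law of
$$\alpha x+\epsilon(1+b(t)\iota),$$
where $\iota$ is an independent Bernoulli variable with mean $q(t)$.

This kernel is weakly continuous. We have $b(t)^2q(t)\le\min(1,|x|^\gamma)$ and $b(t)^pq(t)\le1$. Since the quantile coupling minimizes mean square distance, Conditions 1–8 hold.

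On $E_k^K$, regular variation gives
$$P(|e_k|\ge\kappa_Kb_k\mid X_1,\dots,X_k)\ge\kappa_Kq_k$$
for large $k$, with a constant $\kappa_K>0$. Apply (4.2) with $a_k=q_k$, and then Lévy's conditional Borel–Cantelli lemma. We obtain $\limsup|e_k|/b_k>0$ a.s. On $\Omega_0$, however, (4.1) and $|V_k|=1$ give $e_k=o(b_k)$. Thus $P(\Omega_0)=0$.

b) Suppose $\sum n^{-\gamma}b_n^{-2}=\infty$, so that $2s\le1-\gamma$. Let $H_x$ be the law of
$$\alpha x+\epsilon(1+\psi(x))^{1/2},\qquad\psi(x)=\min(1,|x|^{\gamma/2}).$$
This kernel is weakly continuous and satisfies Conditions 1–8 for every $p$. We detect its excess variance from block sums, in the spirit of Kakutani's (1948) criterion for singularity.

For each large power of two $N$, let $m$ be the power of two in $[b_N^2N^{\gamma/2},2b_N^2N^{\gamma/2})$. Then $m\le N$. Divide $[N,2N)$ into intervals of length $m$. List all these intervals in order as $I_1,I_2,\dots$, with lengths $m_i$. Put $\delta_i=N^{-\gamma/4}$ when $I_i\subset[N,2N)$. The block $[N,2N)$ contributes at least $\frac12N^{1-\gamma}b_N^{-2}$ to $\sum\delta_i^2$, so
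$$\Lambda_j:=\sum_{i\le j}\delta_i^2\to\infty .$$

The variables $T_i=m_i^{-1/2}\sum_{I_i}e_k$ and $T_i'=m_i^{-1/2}\sum_{I_i}V_k$ have bounded fourth moments. Since $\sum\delta_i^2/\Lambda_i^2<\infty$, any martingale differences $\eta_i$ with bounded variances satisfy $\sum_{i\le j}\delta_i\eta_i=o(\Lambda_j)$ a.s. We apply this to the three sequences
$$T_i^2-m_i^{-1}\sum_{I_i}e_k^2,\qquad T_i'^2-1,\qquad\delta_i(|T_i'|-E|T_i'|).$$
The third gives $\sum_{i\le j}\delta_i^2|T_i'|=O(\Lambda_j)$. On $\Omega_0$, (4.1) gives $T_i-T_i'=o(\delta_i)$, and hence
$$\sum_{i\le j}\delta_i|T_i^2-T_i'^2|=o(\Lambda_j).$$
Since $e_k^2=1+\psi(X_k)$, the first two sequences now yield
$$\sum_{i\le j}\frac{\delta_i}{m_i}\sum_{k\in I_i}\psi(X_k)=o(\Lambda_j)\quad\text{a.s. on }\Omega_0 .$$
But for $k\in I_i$ we have $\psi(X_k)\ge\kappa_K\delta_i$ on $E_k^K$, with a constant $\kappa_K>0$. This contradicts (4.2) with $a_k=\delta_i^2/m_i$ for $k\in I_i$ and $n_j=\max I_j$. Again $P(\Omega_0)=0$. ∎

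**STEP 3.** We prove Theorem 3. By Step 5 of Section 3, statement (b) may replace Condition 6. In particular it implies (a).

Assume (a), where we may take $\varepsilon<\frac12$. Choose an integer $\ell\ge2/\varepsilon$. For $i\ge2$ put
$$n_i=i^\ell,\qquad I_i=[n_i,n_{i+1}),\qquad m_i=n_{i+1}-n_i=O(n_i/i).$$
Let $\bar r$ be a bounded Lipschitz function equal to $r$ near zero. The variable $L_{n+1}=X_{n+1}-R_n/n$ is a function of $V_1,\dots,V_n$. Put
$$x_i=\bar r(X_{n_i}),\qquad y_i=\bar r(L_{n_i}),\qquad\Sigma_i=\sum_{I_i}e_k,\qquad\Sigma_i'=\sum_{I_i}V_k .$$

By Lemma 3.1(i), $X_k=O((i/n_i)^{1/2})$ for $k\in I_i$. Write
$$X_k-X_{n_i}=-c\sum_{n_i\le l<k}\frac{M(X_l)}l-c\sum_{n_i\le l<k}\frac{e_l}l .$$
The squares of the first term, summed over $k\in I_i$, are $O(i^{-2})$ a.s. For the second term, the corresponding sum has mean $O(m_i^2/n_i^2)=O(i^{-2})$. Therefore
$$\sum_i\sum_{k\in I_i}(r(X_k)-x_i)^2<\infty\quad\text{a.s.}\tag{4.3}$$
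It remains to show that $Q_j=\sum_{i\le j}m_ix_i^2$ is bounded.

By (a), $x_i-y_i=O(n_i^{-1/2-\varepsilon})$. Since $E|\Sigma_i'|\le Cn_i^{1/2}$, it follows that a.s.
$$\sum_i|x_i-y_i||\Sigma_i'|<\infty,\qquad\sum_{i\le j}m_iy_i^2\le2Q_j+O(1).\tag{4.4}$$
By (4.1),
$$x_i\Big(\Sigma_i+\sum_{I_i}r(X_k)-\Sigma_i'\Big)=O(i^{1/2}n_i^{-\varepsilon})=O(i^{-3/2}).$$
Sum this over $i\le j$. Using (4.3), (4.4) and the Cauchy–Schwarz inequality, we get
$$Q_j=\sum_{i\le j}y_i\Sigma_i'-\sum_{i\le j}x_i\Sigma_i+O(1+Q_j^{1/2}).$$
Each sum on the right is a martingale with predictable variation $O(1+Q_j)$. On $\{Q_j\to\infty\}$ the right side is thus $o(Q_j)$ a.s., so that event is null. This proves (b).

Finally, Condition 6 implies (b) by Lemma 3.1(iv). Suppose that $|r|$ is monotone on each side near zero and that Condition 6 fails. Then one of the two series $\sum_kr(\pm k^{-1/2})^2$ diverges, say the one with the plus sign. Apply (4.2) with $a_k=r(k^{-1/2})^2$ and $E_k=\{X_k\ge k^{-1/2}\}$. By Lemma 3.1(iii), $\liminf P(E_k)>0$. Hence $\sum r(X_k)^2=\infty$ with positive probability, and (b) fails. ∎

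REMARK. Let $A>\frac12$, and let $H_x$ be the law of $M(x)+\epsilon$, where $M$ satisfies Conditions 1–3 and equals $\alpha x+x^2$ near zero. Conditions 1–8 hold for all $\gamma$ and $p$. If $R_n\to0$, then (4.1) gives $e_k-V_k\to0$, so $e_k=V_k$ eventually. A second use of (4.1) gives $\sum_{n\le k\le2n}X_k^2\to0$, and hence $n^{-1}\sum_{k\le n}kX_k^2\to0$. By (4.2) with $a_k=1$, this has probability zero. Thus the order $O(1)$ in Theorem 1(ii) is best possible.

## REFERENCES

BLUM, J. R. (1954). Approximation methods which converge with probability one. *Ann. Math. Statist.* **25** 382–386.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

GOLDSTEIN, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete* **46** 193–204.

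HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

KAKUTANI, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49** 214–224.

KERSTING, G. (1977). Almost sure approximation of the Robbins–Monro process by sums of independent random variables. *Ann. Probab.* **5** 954–965.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

KONAKOV, V. and MAMMEN, E. (2023). Local limit theorems and strong approximations for Robbins–Monro procedures. arXiv:2304.10673.

KULIK, A. and SCHEUTZOW, M. (2020). Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach. *Ann. Probab.* **48** 3041–3076.

LI, X., LIANG, J. and ZHANG, Z. (2026). Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338.

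LIFSHITS, M. and SETTERQVIST, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125** 401–427.

ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

RUPPERT, D. (1982). Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. *Ann. Probab.* **10** 178–187.

SCHWABE, R. (1986). Strong representation of an adaptive stochastic approximation procedure. *Stochastic Process. Appl.* **23** 115–130.

ZHANG, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* **26** 3630–3658. Cited here in the version arXiv:1602.05708.
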